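# PAC Identification of a Good Arm from Anonymous Copies in Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding an arm within $\epsilon$ of the best $m$ out of $n$, when the learner can only draw unlabelled copies of uniformly random arms. This problem arises whenever a finite bandit is handed to an algorithm for infinite bandits. We determine what the loss of the labels costs. Let $L=\ln(1/\delta)$, where $\delta$ is the mistake probability. For $m\le n/2$, the optimal cap on the number of pulls is
$$\Theta\Big(\frac{L}{\epsilon^2}\Big(\frac nm+\min\{n,\ln L\}^2\Big)\Big).$$
When the second term dominates, we also find the leading constant: the optimal cap is
$$(1+o(1))\,\frac{L}{\arcsin^2\epsilon}\left(\frac{1}{6(n-m)^2}+\frac{2}{\ln^2L}\right)^{-1}.$$
Thus, as $\delta\to0$, anonymity makes PAC best-arm identification quadratic in $n$ rather than linear. The lower bound shifts a lattice of means at random. The matching algorithm uses exponential weights to learn where to reject copies. Our results also address a conjecture of Roy Chaudhuri and Kalyanakrishnan (2019). Posing a finite instance as an infinite one costs a bounded factor for each fixed $n$, but this factor is unbounded as $n$ grows.

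## 1. Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls arms and observes independent rewards with unknown means. In the pure exploration setting, the learner is judged only on the arm it finally returns. Finding an arm within $\epsilon$ of the best of $n$, with probability $1-\delta$, takes $\Theta(n\epsilon^{-2}L)$ pulls, where $L=\ln(1/\delta)$ (Even-Dar et al., 2002; Mannor & Tsitsiklis, 2004).

When arms are numerous, a weaker goal is appropriate. Roy Chaudhuri and Kalyanakrishnan (2017) ask for an arm competitive with the best $m$ of $n$ (the Q-F problem), or with the best $\rho$ fraction of an infinite reservoir (the Q-P problem; see also Aziz et al., 2018). In later work they solve Q-F by turning it into Q-P: each draw from the reservoir is a fresh copy of a uniformly random arm (Roy Chaudhuri & Kalyanakrishnan, 2019). Ren et al. (2019) and de Heide et al. (2021) use the same device. It discards information, since the learner can no longer tell whether two copies come from the same arm. The 2019 paper conjectures that small instances become strictly harder as a result.

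For arbitrary reservoirs, the dependence on $\delta$ is now understood. Gong and Sellke (2023) show that $O(\rho^{-1}\ln(1/\rho)\epsilon^{-2}L)$ pulls suffice in expectation. Under a cap that holds on every run, they show that the optimal order is $L\ln^2L$, and they find its constant. This answers a question of Grossman and Moshkovitz (2016). Their lower bound, however, needs an unbounded number of distinct means, whereas a reservoir obtained from a finite bandit has at most $n$.

Reservoirs with more structure have been studied with other aims. Chandrasekaran and Karp (2014) and Jamieson et al. (2016) bound the expected number of pulls when there are two types of arm. Kalvit and Zeevi (2023) study regret with finitely many types. De Heide et al. (2021) assume a gap below the best mean, and obtain an error exponent of order $T/\ln T$ from $T$ pulls.

We ask: *how hard is an $n$-armed bandit once its labels are erased?* For example, parts from $n$ suppliers may be mixed in one bin, where any part can be tested repeatedly but none shows its supplier. To our knowledge, the dependence of this problem on $n$ has not been examined.

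Table 1 summarises our answer, and Section 2 defines the problem. Section 3 presents a lower bound and an algorithm. Section 4 combines them and compares the result with Q-F, and Section 5 concludes.

**Table 1.** Bounds on the optimal cap on the number of pulls, in the worst case over instances. Q-A is the problem with anonymous copies. RK abbreviates Roy Chaudhuri and Kalyanakrishnan.

| Problem | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| Q-F, $m=1$ | $\Omega(nL/\epsilon^2)$ (Mannor & Tsitsiklis) | $O(nL/\epsilon^2)$ (Even-Dar et al.) | – |
| Q-P, $\delta\to0$ | $\Omega(L\ln^2L/\epsilon^2)$ (Gong & Sellke) | $O(L\ln^2L/\epsilon^2)$ (Gong & Sellke) | – |
| Q-A | $\Omega\big(\frac{nL}{m\epsilon^2}\big)$ (RK, 2017) | $O\big(\frac{L}{\epsilon^2}(\frac nm+L)\big)$ (RK, 2019), or the Q-P bound | $\Theta\big(\frac{L}{\epsilon^2}(\frac nm+\min\{n,\ln L\}^2)\big)$ |
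| Q-A, $\delta\to0$, then $n\to\infty$ | as above | as above | $(6+o(1))\frac{(n-m)^2L}{\arcsin^2\epsilon}$ |

## 2. Problem Definition and Contributions

There are $n$ arms with rewards in $[0,1]$ and unknown means $\mu_1\ge\dots\ge\mu_n$. An arm is *$(\epsilon,m)$-optimal* if its mean is at least $\mu_m-\epsilon$. We may take rewards to be Bernoulli, since a learner can replace a reward $x$ by a coin flip with bias $x$. Algorithms may be randomised, and they know $n,m,\epsilon,\delta$. An algorithm has *budget* $T$ if it makes at most $T$ pulls on every run.

**Q-F Problem.** The algorithm pulls arms by name. On every instance, it must return an $(\epsilon,m)$-optimal arm with probability at least $1-\delta$.

**Q-A Problem.** The algorithm has an unlimited supply of *copies*. Each copy is attached to a uniformly random arm, independently of the other copies, and the attachment is hidden. Pulling a copy yields a fresh reward from its arm, and any copy may be revisited. On every instance, the algorithm must return a copy of an $(\epsilon,m)$-optimal arm with probability at least $1-\delta$.

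Let $T_F$ and $T_A$ be the least budgets with which Q-F and Q-A can be solved. A learner with labels can simulate copies, so $T_F\le T_A$.

Throughout, we assume $1\le m\le n/2$, $0<\epsilon\le1/2$ and $\delta\le e^{-3}$. We write
$$L=\ln\frac1\delta,\qquad \rho=\frac mn,\qquad b=n-m,\qquad \ell=\min\{b,\ln L\},\qquad \omega=\arcsin\epsilon,$$
and define
$$\Gamma(B,\Lambda)=\omega^2\Big(\frac1{6B^2}+\frac2{\Lambda^2}\Big).$$

Our contributions are as follows.

1. In Section 3.1 we prove that $T_A\ge(1-o(1))L/\Gamma(b,\ln L)$ as $\ell\to\infty$.
2. In Section 3.2 we present an algorithm, Hedged Rejection, that attains this bound when $\ell^2\gg n/m$.
3. In Section 4.1 we deduce the leading constant of $T_A$ in that regime, and its order for all parameters.
4. In Section 4.2 we bound the price of anonymity, $T_A/T_F$. We also show that when $1\ll n\ll\ln L$, revealing the list of means saves a factor of exactly three, asymptotically.

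## 3. Bounds for Anonymous Instances

Let $d(x,y)$ be the Kullback–Leibler divergence between Bernoulli distributions with means $x$ and $y$. Like Gong and Sellke (2023), we measure lengths in the Fisher coordinate $\phi(x)=\arcsin(2x-1)$, whose derivative is $1/\sqrt{x(1-x)}$. We use two elementary facts.

**(F1)** $d(x,y)\ge2(x-y)^2$, and $|x-y|\le\sin\big(|\phi(x)-\phi(y)|/2\big)$.

**(F2)** For $x,y\in(0,1)$, each of $2d(x,y)$ and $(\phi(x)-\phi(y))^2$ has the form $(x-y)^2/(w(1-w))$ for some $w$ between $x$ and $y$.

Fact (F1) consists of Pinsker's inequality and the formula for a difference of sines. Fact (F2) follows from Taylor's theorem.

### 3.1 Lower Bound on the Sample Complexity

**Theorem 3.1 (Lower Bound for Q-A).** *As $\ell\to\infty$, uniformly in the other parameters,*
$$T_A\ge(1-o(1))\,\frac{L}{\Gamma(b,\ln L)}.$$

The proof is in Appendix A. We run the algorithm in a fictitious environment where each copy deteriorates slowly as it is pulled. We then explain the resulting transcript by a real instance in which the returned copy is bad. Slow deterioration is the idea behind the lower bound of Gong and Sellke, and it costs $2\omega^2/\ln^2L$ per pull in log-likelihood.

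The new difficulty is that the explanation may use only $n$ equally likely means. We place them on a lattice of spacing $g\approx2\omega/b$, which we shift at random, as in dithered quantisation (Schuchman, 1964). Wherever the algorithm abandons a copy, the mean squared rounding error is then $g^2/12$. This costs a further $g^2/24\approx\omega^2/(6b^2)$ per pull.

### 3.2 An Adaptive Algorithm for Solving Q-A

Our algorithm has an accuracy parameter $\eta\in(0,1/20]$ and two real parameters $B\ge b$ and $\Lambda\ge\ln L$. The main case is $B=b$ and $\Lambda=\ln L$. Put $\zeta=\eta\epsilon$ and $\kappa=\min\{B,\Lambda\}$.

We use two subroutines, constructed in Appendix B.1. The first is essentially algorithm $\mathcal P_3$ of Roy Chaudhuri and Kalyanakrishnan (2019). The second estimates the target quantile, a first step also taken by Ren et al. (2019) and Gong and Sellke (2023).

**Lemma 3.2 (Subroutines).**

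*(a) For any $\zeta\in(0,1)$ and integer $J\ge1$, there is a procedure* Pick *with budget $O(\zeta^{-2}(J/\rho+J^2))$ and the following guarantee. If at least $m/2$ arms have mean at least $\alpha$, then with probability at least $1-e^{-J}$ it returns a copy with mean at least $\alpha-\zeta$.*

*(b) There is a procedure* Anchor *with budget $O_\eta(L/(\rho\epsilon^2))$ that returns a number $\alpha\le1$. With probability at least $1-\delta/4$,*
$$\mu_m-2\zeta\le\alpha\le\mu_{\lceil(1-\eta)m\rceil}.\tag{1}$$

Define
$$D=2\arcsin(\epsilon-5\zeta),\qquad J=\lceil\kappa^{3/2}\rceil,\qquad h=\frac DJ,\qquad g=\frac{D}{(1+\eta)B+1},$$
$$\bar V=(1-\eta)\max\Big\{0,\frac{g^2}{24}-\frac{gh}4\Big\},\qquad \beta=(1-\eta)\Big(\bar V+\frac{D^2}{2\Lambda^2}\Big),\qquad T_0=\frac{(1+8\eta)L}{\beta}.$$

Each round tests one copy, at checkpoints
$$t_0=\lceil J/\beta\rceil,\qquad t_k=t_{k-1}+\lceil\gamma t_{k-1}\rceil,\qquad\text{where }\gamma=\kappa^{-5/4}.$$
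Let $K\ge0$ be the first index with $t_K\ge L/\zeta^2$. The checkpoints cut the test into blocks of sizes $u_0=t_0$ and $u_k=t_k-t_{k-1}$. Let $X_k$ be the average reward in block $k$, let $\theta_k$ be the average of the first $t_k$ rewards, and put
$$R_k=\sum_{i=0}^ku_i\,d(X_i,\theta_k).$$
A round that ends at checkpoint $k$ has *length* $t_k$.

**Algorithm 1: Hedged Rejection**

1. Obtain $\alpha$ from Anchor. If $\alpha\le\epsilon-2\zeta$, return any copy.
2. Set $x_+=\alpha-2\zeta$ and $x_-=\phi^{-1}(\phi(x_+)-D)$. Partition the *window* $[x_-,x_+]$ into intervals $C_1,\dots,C_J$, called *cells*, each of $\phi$-length $h$. Set $S_1=\dots=S_J=0$.
3. While the total length of the finished rounds is less than $T_0$, play a round:
   - (a) Let $\pi$ be the probability vector with $\pi_j\propto\exp(-\eta S_j/t_K)$. Set $V(\theta)=J\bar V\pi_j$ for $\theta\in C_j$, and $V(\theta)=0$ outside the window.
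   - (b) Run Pick on new copies. Test its output using fresh pulls only.
   - (c) If $\theta_0\le x_+$, end the round with a *false start*.
   - (d) Otherwise, pull up to checkpoints $k=1,\dots,K$ in turn. As soon as $R_k+t_kV(\theta_k)\ge\beta t_k$, end the round with a *rejection*. If $\theta_k$ then lies in a cell $C_j$, add $t_k$ to $S_j$.
   - (e) If the round has not ended, *accept* the copy and return it.
4. Return any copy.

The rejection rule comes from an identity that is checked by expanding $d$. If the tested copy has mean $p$, then
$$\sum_{i=0}^ku_i\,d(X_i,p)=R_k+t_k\,d(\theta_k,p).\tag{2}$$
The left side measures how improbable the observations were. We want it to average about $\beta$ per pull over the rejected copies, so that exhausting the budget has probability at most about $\delta$.

The term $R_k$ is observed, but $d(\theta_k,p)$ is not. We know only that the window contains few means, so the divergence to the nearest mean averages at least $\bar V$ over the window. The function $V$ is a guess at where this divergence is concentrated. We update it by exponential weights (Freund & Schapire, 1997), so that the guesses are not too generous in total. Degenne et al. (2019) use online learning in pure exploration for a different purpose, namely to allocate pulls among labelled arms.

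**Theorem 3.3 (Correctness and Sample Complexity of Hedged Rejection).** *For each $\eta\in(0,1/20]$ there is a constant $c_\eta$ with the following property. If $c_\eta/\rho\le\kappa^2\le L$, then Algorithm 1 solves Q-A with budget at most $(1+O(\eta))L/\Gamma(B,\Lambda)$. The constant in $O(\eta)$ is absolute.*

The proof is in Appendix B.

## 4. The Price of Anonymity

### 4.1 Matching Bounds for Q-A

**Theorem 4.1 (Leading Constant).** *As $\rho\ell^2\to\infty$, uniformly in the other parameters,*
$$T_A=(1+o(1))\,\frac{L}{\arcsin^2\epsilon}\left(\frac{1}{6(n-m)^2}+\frac{2}{\ln^2L}\right)^{-1}.$$

*Proof.* The lower bound is Theorem 3.1. For the upper bound, apply Theorem 3.3 with $B=b$, $\Lambda=\ln L$ and $\eta$ arbitrarily small. This is allowed because $\kappa^2=\ell^2\le\ln^2L\le L$. ∎

If $n\to\infty$ with $n=o(\ln L)$, the hypothesis holds for every $m\le n/2$, and $T_A\sim6b^2L/\omega^2$. If instead $\rho$ is fixed and $n\gg\ln L\to\infty$, then $T_A\sim L\ln^2L/(2\omega^2)$. This is the budget of Gong and Sellke at the least favourable value of the quantile. Between the two regimes, the error exponents add.

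**Theorem 4.2 (Order for All Parameters).** *With absolute constants,*
$$T_A=\Theta\Big(\frac{L}{\epsilon^2}\Big(\frac nm+\min\{n,\ln L\}^2\Big)\Big).$$

*Proof.* Since $b\ge n/2$, we may replace $\min\{n,\ln L\}$ by $\ell$.

**Upper bound.** Fix $\eta=1/20$ and put $\kappa_0=\sqrt{c_\eta/\rho}$. If $L\le\kappa_0^2$, use Pick with tolerance $\epsilon$ and $J=\lceil L\rceil$. It solves Q-A with budget $O(L/(\rho\epsilon^2))$. Otherwise, apply Theorem 3.3 with $B=\max\{b,\kappa_0\}$ and $\Lambda=\max\{\ln L,\kappa_0\}$. Then $\kappa=\max\{\ell,\kappa_0\}$ satisfies its hypothesis, and the budget is $O(\kappa^2L/\epsilon^2)$.

**Lower bound.** Roy Chaudhuri and Kalyanakrishnan (2017) show that
$$T_F=\Omega\big(L/(\rho\epsilon^2)\big).\tag{3}$$
We include a short argument covering our range of parameters. Fix $G=\lfloor n/m\rfloor\ge2$ disjoint groups of $m$ arms. Run a correct algorithm with budget $T$ on the instance whose means all equal $x=1/2-0.6\epsilon$. Suppose group $i$ receives $f_iT$ pulls in expectation and contains the output with probability $o_i$. Some group has $f_i+2o_i\le3/G$, and hence $o_i\le3/4$.

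Raise the means in that group to $1-x$. Every output outside the group is now a mistake. The chain rule and the data processing inequality give
$$(3T/G)\,d(x,1-x)\ge d(1/4,\delta)\ge L/20.$$
Since $d(x,1-x)=O(\epsilon^2)$, this proves (3).

Now $T_A\ge T_F$, which gives the first term. Theorem 3.1 gives $T_A=\Omega(\ell^2L/\epsilon^2)$ once $\ell$ exceeds an absolute constant. For smaller $\ell$, that bound follows from (3). ∎

### 4.2 On the Hardness of Q-A Relative to Q-F

**Corollary 4.3.**

*(i) For all parameters, $T_A/T_F=O(1+\rho\ell^2)=O(mn)$.*

*(ii) For $m=1$, $T_A/T_F=\Theta(1+\ell^2/n)$. This is $\Theta(n)$ when $\ln L\ge n$.*

*(iii) For every $m\le n/2$, if $\ln L\ge n$ then $T_A/T_F=\Omega(mn/\log_2^3n)$.*

*Proof.* Part (i) follows from Theorem 4.2 and (3). For (ii), use in addition $T_F=O(nL/\epsilon^2)$ (Even-Dar et al., 2002).

For (iii), Zhao et al. (2023) show that Sequential Halving with budget $T$ fails to return an $(\epsilon,m)$-optimal arm with probability at most
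$$\log_2n\cdot\exp\Big(-cm\Big(\frac{\epsilon^2T}{4n\log_2^2(2m)\log_2n}-\ln(4e)\Big)\Big),$$
where $c>0$ is an absolute constant. Hence $T_F=O(L\log_2^3n/(\rho\epsilon^2))$ when $L\ge n$. Compare this with Theorem 4.2. ∎

Roy Chaudhuri and Kalyanakrishnan (2019) conjecture that, for small $n$, the cost of Q-F divided by that of the corresponding Q-P instances tends to zero with $\delta$. Read as a statement about $T_F/T_A$, this is false for every fixed $n$, by part (i). By part (iii), it becomes true if $n$ tends to infinity with $n\le\ln\ln(1/\delta)$. If cost is instead measured by expected pulls, the bound of Gong and Sellke already limits the loss to a factor independent of $\delta$.

Our last result shows that the constant in Theorem 4.1 cannot be obtained from any single known instance. Let $T_A^{\rm known}$ be the optimal worst-case budget for Q-A when the algorithm is also given the list $\mu_1,\dots,\mu_n$.

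**Theorem 4.4 (Known Means).** *If $n\to\infty$ and $n=o(\ln L)$, then*
$$T_A^{\rm known}=(2+o(1))\,\frac{b^2L}{\omega^2}=\Big(\frac13+o(1)\Big)T_A.$$

A learner who knows the means can reject copies at the centre of the widest gap, where the squared distance to the nearest mean is at least about $g^2/4$. A learner who does not know them can secure only the average, $g^2/12$. The proof is in Appendix C.

## 5. Conclusion

We have determined the budget needed to find one of the best $m$ of $n$ arms from anonymous copies. Beyond the familiar $n/m$, it contains a term $\min\{n,\ln\ln(1/\delta)\}^2$, and we have found the leading constant when this term dominates. The new term matters only at very high confidence. For moderate $\delta$, treating a finite bandit as a reservoir therefore loses little in order of magnitude, although the error exponent deteriorates by a factor of nearly $mn$.

We leave open the leading constant when $\rho\ell^2$ stays bounded, which includes the exact error exponent for each fixed $n$. The range $m>n/2$ also remains to be studied.

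## Appendix A. Lower Bound on the Sample Complexity of Q-A

Notation introduced here is local to this appendix, and all limits are as $\ell\to\infty$. Put $\Lambda=\ln L$, and fix an algorithm that solves Q-A with budget $T$. We may assume $T\le L\Lambda^2/\epsilon^2$, since otherwise Theorem 3.1 already holds. The algorithm pulls or returns at most $T+1$ copies, which we number in order of first use.

### A.1 Bandit Instances

Let $p(z)=\phi^{-1}(z)=(1+\sin z)/2$, and set
$$r=\min\{b,\lceil\Lambda^2\rceil\},\qquad A=(1+1/\ell)\,\omega,\qquad g=\frac{2A}{r-1},\qquad z_i=A-(i-1)g\quad(1\le i\le r).$$
Divide $b$ of the arms as evenly as possible into $r$ classes, and add the other $m$ arms to class 1. A copy then belongs to class $i$ with probability $w_i\ge\lfloor b/r\rfloor/n\ge1/(4r)$.

For $\xi\in[-g/2,g/2]$, let $\mathcal B^\xi$ be the Bernoulli instance in which class $i$ has mean $p(z_i+\xi)$. The means of classes $1$ and $r$ differ by
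$$\sin A\cos\xi\ge\epsilon\Big(1+\frac1{2\ell}\Big)\big(1-O(\ell^{-2})\big)>\epsilon.$$
So returning a copy of class $r$ is a mistake.

For large $\ell$, all arguments of $p$ below lie in $[-1,1]$. On this interval $\operatorname{logit}p(z)$ is Lipschitz, and (F2) gives
$$d(p(y),p(z))\le\tfrac12(y-z)^2+O(|y-z|^3).\tag{4}$$

We next define a fictitious environment $Q$, which does not depend on $\xi$. Put
$$N_-=\frac{\Lambda^6}{\epsilon^2},\qquad N_+=\frac{L}{\Lambda\epsilon^2},\qquad s=\frac{2A}{\ln(N_+/N_-)}=\frac{2A}{\Lambda-7\ln\Lambda}.$$
For real $u>0$, let
$$y_i(u)=\min\big\{z_i,\ \max\{-A,\ A-s\ln(u/N_-)\}\big\}.$$
This function equals $z_i$ for $u\le N_-$ and $z_r$ for $u\ge N_+$. It is $s$-Lipschitz in $\ln u$.

Under $Q$, the copies $a=1,\dots,T+1$ receive independent classes $I_a\sim w$. Given the classes, all rewards are independent, and the $u$-th reward $X_{a,u}$ of copy $a$ is Bernoulli with mean $q_{a,u}=p(y_{I_a}(u))$.

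### A.2 Bounding the Error Probability

Let $N_a$ be the number of pulls of copy $a$. Let $\mathcal H$ consist of the returned copy and all copies with $N_a>N_-$. This set is determined by the transcript, and
$$|\mathcal H|\le T/N_-+1\le H:=L/\Lambda^4+1.$$

Given $\xi$, we assign new classes $I'_a$ as follows.

- If $a\notin\mathcal H$, then $I'_a=I_a$.
- If $a$ is the returned copy, then $I'_a=r$.
- Otherwise, $I'_a$ is the smallest $i$ minimising $|z_i+\xi-\bar y_a|$, where $\bar y_a=y_{I_a}(N_a/e)$.

Write $p_a=p(z_{I_a}+\xi)$ and $p'_a=p(z_{I'_a}+\xi)$. The log-likelihood ratio of the observed rewards, under the means $q_{a,u}$ against the means $p'_a$, is
$$W_\xi=\sum_a\sum_{u\le N_a}\Big[d(q_{a,u},p'_a)+(X_{a,u}-q_{a,u})(\operatorname{logit}q_{a,u}-\operatorname{logit}p'_a)\Big].$$

**Lemma A.1.** *For every $\xi$, we have $L\le H\ln(4r)+\mathbb E_QW_\xi$.*

*Proof.* Condition on the random seed of the algorithm. For a transcript $x$ and a vector of classes $I$, let $P_\xi(x\mid I)$ be the probability of $x$ in $\mathcal B^\xi$ given $I$. Then
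$$\mathbb E_Qe^{-W_\xi}=\sum_x\sum_I\Big(\prod_aw_{I_a}\Big)P_\xi\big(x\mid I'(x,I)\big).$$

Fix $x$ and the classes outside $\mathcal H$. The sum over the classes inside $\mathcal H$ is a weighted average. It therefore contributes at most $\big(\prod_{a\notin\mathcal H}w_{I_a}\big)P_\xi(x\mid I'')$, for some vector $I''$ that agrees with $I$ outside $\mathcal H$ and gives class $r$ to the returned copy.

In $\mathcal B^\xi$, the outcome $(x,I'')$ is a mistake, and its probability is at least $(4r)^{-H}$ times this contribution. Different choices of $x$ and of the classes outside $\mathcal H$ give different outcomes. Summing, and then averaging over the seed, we obtain
$$\delta\ge(4r)^{-H}\,\mathbb E_Qe^{-W_\xi}.$$
Jensen's inequality completes the proof. ∎

**Lemma A.2.** *Uniformly in $\xi$,*
$$\mathbb E_QW_\xi\le\mathbb E_Q\sum_a\sum_{u\le N_a}d(q_{a,u},p'_a)+O(L/\Lambda).$$

*Proof.* Let $M_a=\sum_{u\le N_a}(X_{a,u}-q_{a,u})$. The remaining part of $W_\xi$ equals
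$$\sum_a\sum_{u\le N_a}(X_{a,u}-q_{a,u})(\operatorname{logit}q_{a,u}-\operatorname{logit}p_a)+\sum_{a\in\mathcal H}(\operatorname{logit}p_a-\operatorname{logit}p'_a)M_a.$$
Given the classes, the first term is a sum of at most $T$ martingale differences, so it has mean zero.

By Cauchy–Schwarz, the second term is at most $O(\epsilon)\big(H\sum_aM_a^2\big)^{1/2}$. Each $M_a$ is also a sum of martingale differences, so $\mathbb E_Q\sum_aM_a^2\le T/4$. The mean of the second term is therefore at most $O(\epsilon\sqrt{HT})=O(L/\Lambda)$. ∎

### A.3 Averaging over the Shift

Fix an outcome of $Q$, and let $\xi$ be uniform on $[-g/2,g/2]$. Call the average of $d(q_{a,u},p'_a)$ over $\xi$ the *cost* of that pull. We bound the costs using (4).

**Copies outside $\mathcal H$.** Here $q_{a,u}=p(z_{I_a})$ and $p'_a=p(z_{I_a}+\xi)$. Each pull costs at most $(1+o(1))g^2/24$.

**The returned copy.** For $u\ge N_+$ we have $q_{a,u}=p(z_r)$, so the same bound holds. The earlier pulls cost $O(\epsilon^2N_+)=O(L/\Lambda)$ in total.

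**Other copies in $\mathcal H$.** Since $\bar y_a\in[z_r,z_1]$, some point $z_i+\xi$ lies within $g/2$ of it. The offset $\xi_a=z_{I'_a}+\xi-\bar y_a$ is thus $z_1+\xi-\bar y_a$ reduced modulo $g$ to $[-g/2,g/2]$. Hence $\xi_a$ is uniform on that interval, and
$$\mathbb E_\xi\big(y_{I_a}(u)-z_{I'_a}-\xi\big)^2=\big(y_{I_a}(u)-\bar y_a\big)^2+\frac{g^2}{12}\le s^2\ln^2\frac{eu}{N_a}+\frac{g^2}{12}.$$
As $N\to\infty$,
$$\frac1N\sum_{u\le N}\ln^2\frac{eu}N\to\int_0^1(1+\ln x)^2\,dx=1,$$
and the corresponding average of absolute third powers stays bounded. Also $N_a>N_-\to\infty$ and $s,g\to0$. So the copy costs at most $(1+o(1))(s^2/2+g^2/24)N_a$ in total.

Since $r^{-2}\le b^{-2}+\Lambda^{-4}$, we have
$$\frac{s^2}2+\frac{g^2}{24}\le(1+o(1))\,\Gamma(b,\Lambda).$$
Moreover, $H\ln(4r)=o(L)$. Averaging Lemmas A.1 and A.2 over $\xi$ now gives
$$L\le(1+o(1))\,\Gamma(b,\Lambda)\,T+o(L),$$
which proves Theorem 3.1. ∎

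## Appendix B. Analysis of Hedged Rejection

### B.1 Proof of Lemma 3.2

We use Median Elimination (Even-Dar et al., 2002). Given $N$ arms and parameters $(\epsilon',\delta')$ with $\delta'\le1/2$, it has budget $O(N\epsilon'^{-2}\ln(1/\delta'))$. With probability at least $1-\delta'$, it returns an arm within $\epsilon'$ of the best.

**(a)** Draw $J+1$ groups of $\lceil4/\rho\rceil$ copies, and run Median Elimination on each group with parameters $(\zeta/2,1/5)$. Independently across groups, the winner has mean below $\alpha-\zeta/2$ with probability at most $e^{-2}+1/5<1/e$. Then run Median Elimination on the winners with parameters $(\zeta/2,e^{-J-1})$. The failure probability is at most $2e^{-J-1}\le e^{-J}$, and the budget is as stated.

**(b)** Let $G=\lfloor1/\rho\rfloor\ge2$, $m'=\lceil(1-\eta)m\rceil$ and $F(x)=1-(1-x)^G$. By concavity,
$$F(\rho)-F((1-\eta)\rho)\ge\eta\rho G(1-\rho)^{G-1}\ge\frac{2\eta}{3e}>\frac\eta5.$$

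A *trial* draws $G$ copies and runs Median Elimination with parameters $(\zeta/2,\eta/100)$. It then estimates the winner's mean by a sample average, to within $\zeta/2$ with confidence $1-\eta/100$. A trial uses $O_\eta(1/(\rho\epsilon^2))$ pulls. With probability at least $1-\eta/50$, its estimate $Y\in[0,1]$ is within $\zeta$ of the largest mean in the group.

At least $\rho n$ arms have mean at least $\mu_m$, and at most $(1-\eta)\rho n$ have mean above $\mu_{m'}$. Therefore
$$\Pr\{Y\ge\mu_m-\zeta\}\ge F(\rho)-\frac{\eta}{50},\qquad \Pr\{Y>\mu_{m'}+\zeta\}\le F(\rho)-\frac{9\eta}{50}.$$

Run $M$ independent trials, and let $\hat Y$ be the $\lceil(F(\rho)-\eta/10)M\rceil$-th largest estimate. By Hoeffding's inequality, a suitable $M=O(L/\eta^2)$ ensures that $\mu_m-\zeta\le\hat Y\le\mu_{m'}+\zeta$ with probability at least $1-\delta/4$. Return $\alpha=\hat Y-\zeta$. ∎

### B.2 Estimates on the Parameters

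From now on $\eta$ is fixed, and limits are as $\rho\kappa^2\to\infty$ subject to $\kappa^2\le L$. In particular, $\kappa\to\infty$ and $L\to\infty$. All statements are made for sufficiently large $\rho\kappa^2$, and this is what defines $c_\eta$. Implicit constants may depend on $\eta$, except in $O(\eta)$.

We have $2(1-6\eta)\omega\le D\le2\omega$ and $gh\le D^2\kappa^{-5/2}$. Consequently,
$$\frac{\Gamma(B,\Lambda)}{\beta}\le1+O(\eta),\qquad \beta=\Theta(\epsilon^2/\kappa^2),\qquad \bar V\le2\beta.\tag{5}$$
Every block satisfies $\beta u_k\ge\gamma J\to\infty$. For $k\ge1$, the ratio $\gamma_k=u_k/t_{k-1}$ lies in $[\gamma,2\gamma]$. If $K\ge1$, then $t_K\le2L/\zeta^2$, and so
$$\beta t_K=O(L/\kappa^2).\tag{6}$$
If $K=0$, then $\beta t_K\le J+1$. In both cases $\beta t_K=o(L)$.

Suppose the algorithm passes Step 1. Then $x_+-(\epsilon-5\zeta)=\alpha-\epsilon+3\zeta>\zeta$. By (F1), the interval from this point to $x_+$ has $\phi$-length at least $D$. Thus $x_-$ is well defined, the window lies in $[\zeta,1-\zeta]$, and
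$$x_-\ge\alpha-\epsilon+3\zeta.\tag{7}$$

In Lemmas B.1–B.4 we condition on a value of $\alpha$ that satisfies (1) and passes Step 1. Then at least $m/2$ arms have mean at least $\alpha$, and at most $b+\eta m\le(1+\eta)B$ arms have mean below $\alpha$.

### B.3 Accepted Copies

**Lemma B.1.** *Every accepted copy has $\theta_K\ge x_-$.*

*Proof.* Suppose an accepted copy has $\theta_K<x_-$. Since $\theta_0>x_+$, we have $K\ge1$. Let $V_j$ be the value of $V$ on $C_j$ in this round. The $V_j$ have average $\bar V$.

**The steps are short.** We have $R_0=0$, and acceptance implies $R_k<\beta t_k$ for all $k$. Applying (2) at checkpoint $k-1$ with $p=\theta_k$ gives
$$R_k-R_{k-1}=t_{k-1}\,d(\theta_{k-1},\theta_k)+u_k\,d(X_k,\theta_k)\ge u_k\,d(X_k,\theta_k).$$
Hence, by (F1), $(X_k-\theta_k)^2\le\beta/\gamma=o(\zeta^2)$. Also, $\theta_k-\theta_{k-1}=\gamma_k(X_k-\theta_k)$.

Let $\sigma_k=|\phi(\theta_k)-\phi(\theta_{k-1})|$, and suppose the segment from $\theta_{k-1}$ to $\theta_k$ meets the window. Then $\theta_{k-1}$, $\theta_k$ and $X_k$ all lie within $o(\zeta)$ of one point of $[\zeta,1-\zeta]$. By (F2),
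$$\sigma_k^2=(2+o(1))\,\gamma_k^2\,d(X_k,\theta_k)\le(2+o(1))\,\gamma_k\frac{R_k-R_{k-1}}{t_k}.\tag{8}$$
In particular, $\sigma_k^2=O(\gamma\beta)=O(\epsilon^2\kappa^{-13/4})=o(h^2)$.

**Every cell is traversed.** Let $\mathcal K_j=\{k\ge1:\theta_k\in C_j\}$. Consider the first checkpoint below $C_j$, and the last earlier checkpoint above $C_j$. The steps between them have total $\phi$-length at least $h$. All but the last of these steps end in $C_j$, and the last has length $o(h)$. Hence
$$\sum_{k\in\mathcal K_j}\sigma_k\ge(1-o(1))h.\tag{9}$$

**The traversal takes too long.** Put $\beta'=\beta+1/t_0=(1+o(1))\beta$. For $k\in\mathcal K_j$, acceptance implies
$$0<\frac{R_k+1}{t_k}\le\beta'-V_j.$$
Each $\mathcal K_j$ is nonempty, so $\beta'>V_j$ for all $j$. By convexity, (9) and (8),
$$\frac{D}{\sqrt{\beta'-\bar V}}\le\sum_{j=1}^J\frac{h}{\sqrt{\beta'-V_j}}\le(1+o(1))\sum_{k=1}^K\sqrt{2\gamma_k\,\frac{R_k-R_{k-1}}{R_k+1}}.$$
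By (6) and $t_0\ge1/\beta$,
$$\sum_{k=1}^K\gamma_k\le(1+o(1))\ln\frac{t_K}{t_0}\le(1+o(1))\Lambda,\qquad \sum_{k=1}^K\frac{R_k-R_{k-1}}{R_k+1}\le\ln(R_K+1)\le\Lambda.$$
Cauchy–Schwarz now gives $D/\sqrt{\beta'-\bar V}\le(\sqrt2+o(1))\Lambda$. That is,
$$\beta'\ge\bar V+(1-o(1))\frac{D^2}{2\Lambda^2},$$
which contradicts the definition of $\beta$. ∎

### B.4 Rejected Copies

Let $\Delta_j$ be the $\phi$-distance from $C_j$ to the set $\{\mu_1,\dots,\mu_n\}$, and put
$$V_j^*=\frac{1-\eta}2\min\{\Delta_j,g/2\}^2.$$

**Lemma B.2.** *We have $d(\theta,\mu_i)\ge V_j^*$ for all $i$ and all $\theta\in C_j$. Moreover, $\sum_jV_j^*\ge J\bar V$.*

*Proof.* Let $x$ be the point between $\theta$ and $\mu_i$ at $\phi$-distance $\min\{\Delta_j,g/2\}$ from $\theta$. Then $d(\theta,\mu_i)\ge d(\theta,x)$, and $|\theta-x|\le g/4=o(\zeta)$ by (F1). The first claim follows from (F2).

If $\Delta_j\le y$, then every point of $C_j$ is within $\phi$-distance $y+h$ of a mean. Each mean inside the window accounts for a set of such points of length at most $2(y+h)$. The means outside the window together account for at most a further $2(y+h)$. So the fraction of cells with $\Delta_j\le y$ is at most
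$$\frac{2(y+h)\big((1+\eta)B+1\big)}{D}=\frac{2(y+h)}{g}.$$
Therefore
$$\frac1J\sum_j\min\{\Delta_j,g/2\}^2\ge\int_0^{g/2}2y\Big(1-\frac{2(y+h)}g\Big)dy=\frac{g^2}{12}-\frac{gh}2.$$
The left side is also nonnegative, which proves the second claim. ∎

Consider a round of length $\tau=t_k$ whose tested copy has mean $p$. Define its *surprise* by
$$Z=\begin{cases}\beta t_0&\text{for a false start,}\\[2pt] \sum_{i\le k}u_i\,d(X_i,p)&\text{otherwise.}\end{cases}$$

**Lemma B.3.** *Suppose the first $N$ rounds end without acceptance, and let $U$ be their total length. Then their total surprise is at least $(1-2\eta)\beta U-o(L)$.*

*Proof.* A false start has $Z=\beta\tau$. This settles the case $K=0$, so assume $K\ge1$. By (2), a rejection outside the window has $Z\ge R_k\ge\beta\tau$. By (2) and Lemma B.2, a rejection in $C_j$ has
$$Z\ge\beta\tau-J\bar V\pi_j\tau+V_j^*\tau.$$

Let $P$ be the sum of $\pi_j\tau$ over the rejections inside the window, each taken with its own cell and weight vector. Let $S_j$ denote the counters after $N$ rounds, and let $S_{\min}$ be their minimum. By Lemma B.2, the total surprise is at least
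$$\beta U-J\bar VP+\sum_jV_j^*S_j\ge\beta U-J\bar V(P-S_{\min}).\tag{10}$$

Consider the potential $\Phi=\sum_j\exp(-\eta S_j/t_K)$. A rejection of length $\tau\le t_K$ in $C_j$ multiplies it by
$$1-\pi_j\big(1-e^{-\eta\tau/t_K}\big)\le\exp\Big(-\frac{\eta\,\pi_j\tau}{(1+\eta)t_K}\Big),$$
where we used $1-e^{-x}\ge x/(1+x)$. The potential starts at $J$ and ends at no less than $\exp(-\eta S_{\min}/t_K)$. Hence
$$P\le(1+\eta)\Big(S_{\min}+\frac{t_K\ln J}\eta\Big).$$

Using $JS_{\min}\le U$, $\bar V\le2\beta$ and (6), we get
$$J\bar V(P-S_{\min})\le2\eta\beta U+O(\beta t_KJ\ln J)\le2\eta\beta U+O(L\kappa^{-1/2}\ln\kappa).$$
Substituting into (10) proves the lemma. ∎

**Lemma B.4.** *Conditionally on all earlier rounds, each round satisfies*
$$\mathbb E\exp\big((1-\eta)Z-\eta\beta\tau\big)\le1.$$

*Proof.* Condition also on the run of Pick and on the mean $p$ of its output. The variables $Y_i=u_i\,d(X_i,p)$, defined for all blocks whether or not they are observed, are then independent. The Chernoff bound gives $\Pr\{Y_i>y\}\le2e^{-y}$, and so $\mathbb Ee^{(1-\eta)Y_i}\le2/\eta$.

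Since $\beta u_i\to\infty$, each factor $\exp((1-\eta)Y_i-\eta\beta u_i)$ has mean at most $1/2$. The partial products of these factors form a supermartingale whose first term has mean at most $1/2$. By optional stopping, outcomes other than a false start contribute at most $1/2$ to the expectation.

Now remove the extra conditioning. A false start requires either $p<\alpha-\zeta$ or $\theta_0\le p-\zeta$. By Lemma 3.2(a) and Hoeffding's inequality, its probability is at most $e^{-J}+e^{-2\zeta^2t_0}\le2e^{-J}$. It therefore contributes at most $2e^{-J}e^{(1-2\eta)(J+1)}\le1/2$. ∎

### B.5 Proof of Theorem 3.3

**Correctness.** Condition (1) fails with probability at most $\delta/4$. Suppose it holds. If the algorithm stops in Step 1, then $\mu_m\le\epsilon$, and every copy is a correct answer. Otherwise a mistake can occur in two ways.

First, the algorithm may accept a copy with mean $p<\mu_m-\epsilon$. By Lemma B.1, (7) and (1), this requires
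$$\theta_K\ge x_-\ge\mu_m-\epsilon+\zeta>p+\zeta.$$
In any one round, this has probability at most $e^{-2\zeta^2t_K}\le e^{-2L}$. There are at most $T_0/t_0+1\le L$ rounds, so the total probability is at most $Le^{-2L}\le\delta/4$.

Second, the algorithm may reach Step 4. The rounds then have total length $U\ge T_0$, and Lemma B.3 gives
$$\sum_{\text{rounds}}\big((1-\eta)Z-\eta\beta\tau\big)\ge(1-4\eta)\beta U-o(L)\ge(1+2\eta)L-o(L)\ge\ln\frac4\delta.$$
By Lemma B.4, the exponentials of the partial sums form a nonnegative supermartingale starting at 1. By Ville's inequality, this event has probability at most $\delta/4$.

The total mistake probability is therefore less than $\delta$.

**Sample complexity.** The following bounds hold on every run. Anchor uses $O(L/(\rho\epsilon^2))=o(T_0)$ pulls. Each call of Pick uses $O(\epsilon^{-2}(J/\rho+J^2))$ pulls. This is $o(t_0)$, because $t_0=\Theta(J\kappa^2/\epsilon^2)$.

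Every round has length at least $t_0$, and the total length of the rounds is at most $T_0+t_K=(1+o(1))T_0$. So the budget is at most $(1+o(1))T_0$. By (5), this is at most $(1+O(\eta))L/\Gamma(B,\Lambda)$. ∎

## Appendix C. Proof of Theorem 4.4

Under the hypotheses, $\ell=b$ eventually, and $\rho b^2\ge n/4\to\infty$. Theorem 4.1 thus gives $T_A=(6+o(1))b^2L/\omega^2$. It remains to evaluate $T_A^{\rm known}$.

**Lower bound.** Use Appendix A with $\xi=0$ fixed. Lemmas A.1 and A.2 then require correctness only on $\mathcal B^0$, so they apply to an algorithm that is told the means of this instance. Here $r=b$ and $s=o(g)$.

Copies outside $\mathcal H$ cost nothing, and the returned copy costs $O(L/\Lambda)$. For any other copy, $|\xi_a|\le g/2$, and so
$$|y_{I_a}(u)-z_{I'_a}|\le\frac g2+s\Big|\ln\frac{eu}{N_a}\Big|.$$
By (4), this copy costs at most $(1+o(1))N_a\,g^2/8$. Hence $L\le(1+o(1))Tg^2/8+o(L)$. Since $g\sim2\omega/b$, we obtain $T\ge(2-o(1))b^2L/\omega^2$.

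**Upper bound.** Run Algorithm 1 with $B=b$ and $\Lambda=\ln L$, and with three changes:

- Set $\alpha=\mu_m$.
- In every round, set $V=V_j^*$ on $C_j$. These values can be computed from the means.
- Set $\beta=(1-\eta)^2g^2/8$, with $g$ as in Section 3.2.

We still have $\beta=\Theta(\epsilon^2/\kappa^2)$. So the estimates on the checkpoints, inequalities (8) and (9), and Lemmas B.2 and B.4 are unchanged.

The means cut the window into at most $b+1$ intervals, one of which has $\phi$-length at least $g$. The cell containing its midpoint has $\Delta_j\ge g/2-h$. Since $h=o(g)$, this cell has $V_j^*\ge\beta$. By (9), an accepted copy with $\theta_K<x_-$ would have had a checkpoint in this cell, and would have been rejected there. So the conclusion of Lemma B.1 holds.

By (2) and Lemma B.2, every round without acceptance now has $Z\ge\beta\tau$. So the conclusion of Lemma B.3 holds as well.

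The argument of Section B.5 then shows that the algorithm is correct, with budget at most
$$(1+O(\eta))\,\frac L\beta=(2+O(\eta))\,\frac{b^2L}{\omega^2}.$$
Since $\eta$ is arbitrary, the theorem follows. ∎
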